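\documentclass{article}

\usepackage{natbib}
\usepackage[left=1.25in, top=1in, bottom=1in, right=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\lca}{\operatorname{lca}}
\newcommand{\Rev}{\operatorname{Rev}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\wbar}{\overline{w}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{A sibling invariant for online hierarchical clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An online hierarchical clustering algorithm maintains a tree of nested clusters
over a stream of points. Rajagopalan et al.\ (2019) introduced the Online Top
Down algorithm (\emph{OTD}), and proved that it is a
$\frac{\beta}{3}$-approximation to the \emph{Moseley--Wang revenue} on
$\beta$-well-separated data. We give a simpler proof, based on one invariant:
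the average similarity inside each cluster is at least $\beta$ times the average
similarity between that cluster and its sibling. Taking weighted averages shows
that insertions preserve the invariant, and averaging over triplets turns it
into the guarantee. Under the same assumption, this argument gives the better
factor $\frac{\beta}{2+\beta}$. A separate example shows that this factor is
tight for every $0<\beta\le 1$.
\end{abstract}

\section{Introduction}

Hierarchical clustering describes a dataset by a tree whose subtrees are groups
of similar points. When the points come as a stream, rebuilding the tree after
each arrival is too expensive. One wants a cheap insertion rule, together with a
proof that the resulting tree stays competitive with the best offline hierarchy.

\citet{Rajagopalan:2019} gave such a rule. Their OTD algorithm walks each new
point down from the root, guided by average similarities. Their main result
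(Theorem~1 of that paper) says that OTD attains at least a $\frac{\beta}{3}$
fraction of the optimal \citet{Moseley:2017} (MW) revenue, where
$\beta\in[0,1]$ measures how well the data are separated. The proof compares the
revenue gained in each round with the growth of an upper bound on the optimum.
It splits into two cases at the root, bounds the gain in the harder case by an
induction down the tree, and then telescopes over the rounds.

In this paper, we prove the guarantee without computing the revenue gained by
any insertion. Our contributions are the following:
\begin{enumerate}[label=(\arabic*),itemsep=0pt,topsep=2pt,leftmargin=24pt]
  \item We show that OTD preserves one inequality between sibling clusters, and
  read the guarantee off the final tree (Theorem~\ref{theorem:approx}). The
  proof uses only weighted averages, and relies on no earlier result. It yields
  the factor $\frac{\beta}{2+\beta}$, which is at least $\frac{\beta}{3}$, and
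  is strictly larger for $0<\beta<1$.

  \item We show that $\frac{\beta}{2+\beta}$ is the exact worst-case factor of
  OTD (Theorem~\ref{theorem:tight}). This is a supplement, and is not used in
  proving the guarantee.
\end{enumerate}

In \S\ref{Background}, we fix definitions and discuss earlier work. In
\S\ref{OTD}, we describe OTD and prove the guarantee in full. The tight example
is checked in Appendix~\ref{Proofs}.

\section{Background and related work}
\label{Background}

We recall hierarchies and their revenue, then the offline analyses closest to
ours, and finally the online problem.

\subsection{Hierarchical clustering: definition}

\begin{definition}
A \emph{hierarchy} on a finite set $X$ is a rooted tree with leaf set $X$ in
which each internal node has two children. Two subtrees are \emph{siblings} if
their roots have the same parent.
\end{definition}

We use the same letter for a subtree and for its set of leaves, or
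\emph{cluster}. We write $\lca(i,j)$ for the smallest subtree containing $i$ and
$j$.

\subsection{Hierarchical clustering: objectives}

Each pair of distinct points has a similarity $w_{ij}=w_{ji}\ge 0$.\footnote{%
Nonnegativity is standard for this objective, and is implicit in the theorem of
\citet{Rajagopalan:2019}, whose upper bound on the optimum uses it. It cannot be
dropped: on three points with all similarities $-1$, every tree has revenue
$-1<-\beta/3$.}
Let $w(A)$ be the sum of the similarities of all unordered pairs in $A$. The
following objective is the maximization counterpart of the cost of
\citet{Dasgupta:2016}.

\begin{definition}[MW revenue]
\label{definition:revenue}
A hierarchy $T$ on a set $X$ of $n\ge2$ points has revenue
\[
  \Rev(T)=\sum_{\{i,j\}\subseteq X} w_{ij}\cdot|X\setminus\lca(i,j)|.
\]
We write $\OPT(X)$ for the largest revenue of a hierarchy on $X$.
\end{definition}

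Each coefficient is at most $n-2$, so $\OPT(X)\le(n-2)\,w(X)$.

\subsection{Offline hierarchical clustering algorithms}

\citet{Moseley:2017} proved that average linkage earns at least
$\frac13(n-2)\,w(X)$, and \citet{Charikar:2019} showed that its approximation
factor is no better than $\frac13$. \citet{Alon:2020} obtained the factor $0.585$
by a different method.

Two ideas in our proof come from the offline literature. The first is to write
the objective as a sum over triplets of points, as \citet{Wang:2018} do. The
second is to compare the average weight inside a cluster with the average weight
to its sibling. \citet{CohenAddad:2019} use a comparison of this kind for
average linkage with dissimilarities. Closest to our argument,
\citet[proof of Theorem~4]{Jowhari:2024} shows, in different notation, that
trees which are locally optimal under interchanges satisfy our invariant with
$\beta=1$, and deduces the factor $\frac13$ from it.

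\subsection{The online hierarchical clustering problem}

Points $x_1,x_2,\ldots$ arrive in order, each with its similarities to the
earlier points. After round $n$, the algorithm must hold a hierarchy $T_n$ on
$X_n=\{x_1,\ldots,x_n\}$. It is an \emph{$\alpha$-approximation} if
$\Rev(T_n)\ge\alpha\OPT(X_n)$ for all $n\ge2$.

Earlier incremental methods include BIRCH \citep{Zhang:1996} and PERCH
\citep{Kobren:2017}, which were not designed for the MW revenue. The algorithm
and the separation assumption studied here are both due to
\citet{Rajagopalan:2019}, and we know of no other analysis of OTD. Our argument
differs from the closest work in two respects:
\begin{enumerate}[label=(\arabic*),itemsep=0pt,topsep=2pt,leftmargin=24pt]
  \item \citet{Rajagopalan:2019} bound the gain from inserting a point into an
  arbitrary tree that meets their assumption. We use the fact that the tree was
  itself built by OTD. This removes the accounting of gains and improves the
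  factor.

  \item \citet{Jowhari:2024} obtains the sibling inequality from local
  optimality. We show that, on separated data, OTD maintains it without ever
  rearranging old points.
\end{enumerate}

\section{Online top down clustering (OTD)}
\label{OTD}

We now state the algorithm, prove its guarantee, and show that the guarantee
cannot be improved.

\subsection{The OTD algorithm}

Let $\wbar(A)$ be the average similarity over pairs inside $A$. For disjoint $A$
and $B$, let $\wbar(A,B)$ be the average over pairs with one point in each, and
write $\wbar(A,x)$ for $\wbar(A,\{x\})$. A leaf $A$ contains no pairs, so in the
weighted averages below its term $\wbar(A)$ has weight zero and is omitted.

The tree $T_1$ is a single leaf. To insert a new point $x$, OTD starts with $S$
equal to the whole tree and applies these rules:
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt,leftmargin=24pt]
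  \item If $S$ is a leaf or $\wbar(S)\ge\wbar(S,x)$, replace $S$ by a new node
  with children $S$ and $\{x\}$, and stop.
  \item Otherwise, name the children of $S$ as $A$ and $B$ so that
  $\wbar(A,x)\le\wbar(B,x)$, and insert $x$ into $B$ by the same rules.
\end{enumerate}
Ties in (ii) may be broken in any way.

\subsection{Approximation guarantee for OTD}

Fix $0\le\beta\le1$. The hypothesis of \citet{Rajagopalan:2019} is the
following.

\begin{assumption}[$\beta$-well-separated]
\label{assumption:separated}
Whenever a point $x$ arrives, each subtree $S$ of the current hierarchy with
children $A$ and $B$, where $A$ is not a leaf, satisfies
\[
  \wbar(S,x)>\wbar(S)\ \text{ and }\ \wbar(A,x)\le\wbar(B,x)
  \quad\Longrightarrow\quad \wbar(A)\ge\beta\,\wbar(A,x).
\]
\end{assumption}

\begin{theorem}
\label{theorem:approx}
Under Assumption~\ref{assumption:separated}, the hierarchies built by OTD
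satisfy, for all $n\ge2$,
\[
  \Rev(T_n)\ \ge\ \frac{\beta}{2+\beta}\,(n-2)\,w(X_n).
\]
Hence OTD is a $\frac{\beta}{2+\beta}$-approximation, and in particular a
$\frac{\beta}{3}$-approximation, to the MW revenue.
\end{theorem}

\begin{proof}
The invariant is
\begin{equation}
  \wbar(A)\ \ge\ \beta\,\wbar(A,B)
  \qquad\text{for every non-leaf subtree $A$ with sibling $B$.}
  \tag{$*$}\label{invariant}
\end{equation}

\textbf{Insertions preserve the invariant.}
It is vacuous for $T_1$. Suppose it holds when $x$ arrives. The new siblings $S$
and $\{x\}$ satisfy it by rule (i). The only other siblings affected are those
where rule (ii) turns the children $A,B$ of some $S$ into $A$ and
$B'=B\cup\{x\}$. Put $b=|B|$, $c=\wbar(A,B)$ and $y=\wbar(A,x)$, so that
\[
  \wbar(A,B')=\frac{bc+y}{b+1}.
\]
If $A$ is not a leaf, then $\wbar(A)\ge\beta c$ by \eqref{invariant} and
$\wbar(A)\ge\beta y$ by Assumption~\ref{assumption:separated}, so
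$\wbar(A)\ge\beta\,\wbar(A,B')$.

For $B'$, note that $\wbar(S)$ is a weighted average of $\wbar(A)$, $\wbar(B)$
and $c$, each of which is at least $\beta c$. Rule (ii) therefore gives
$\wbar(B,x)\ge\wbar(S,x)>\wbar(S)\ge\beta c$, as well as $\wbar(B,x)\ge y$. Using
each bound once,
\[
  \wbar(B')=\frac{(b-1)\,\wbar(B)+2\,\wbar(B,x)}{b+1}
  \ \ge\ \frac{(b-1)\beta c+\beta c+y}{b+1}
  \ \ge\ \beta\,\wbar(A,B').
\]

\textbf{The invariant gives the bound.}
The revenue counts $w_{ij}$ once for each third point outside $\lca(i,j)$. Every
triplet of points splits at a unique node, with two points in one child $A$ and
one in the other child $B$, and so contributes just the similarity of the two
points in $A$. Over the triplets with a given $(A,B)$, this contribution
averages $\wbar(A)$, while the sum of all three similarities averages
$\wbar(A)+2\,\wbar(A,B)$. By \eqref{invariant},
\[
  \wbar(A)\ \ge\ \frac{\beta}{2+\beta}\,\bigl(\wbar(A)+2\,\wbar(A,B)\bigr).
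\]
Summing over all triplets proves the theorem, since each pair lies in $n-2$ of
them.
\end{proof}

The proof also explains the constant. A triplet earns one similarity and
forfeits two, and on average the one it earns is at least $\beta$ times each one
it forfeits. Separation is needed only for the child that $x$ does not enter. The
two tests made by OTD take care of the child that it does enter.

\subsection{Tightness of the guarantee}

\begin{theorem}
\label{theorem:tight}
For every $0<\beta\le1$ and $\varepsilon>0$, there is a stream of points
$x_1,\ldots,x_n$ satisfying Assumption~\ref{assumption:separated} on which OTD has
$\Rev(T_n)<\bigl(\frac{\beta}{2+\beta}+\varepsilon\bigr)\OPT(X_n)$.
\end{theorem}

The proof is in Appendix~\ref{Proofs}. The idea is to present the points in
blocks, so that OTD attaches each block at the root with \eqref{invariant} nearly
an equality. Positive similarities occur only within a block or between
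consecutive blocks, which lets an offline tree earn almost all of
$(n-2)\,w(X_n)$.

\section{Conclusion}

On $\beta$-well-separated data, OTD keeps every cluster at least $\beta$ times as
similar to itself as to its sibling. This one fact implies the approximation
theorem of \citet{Rajagopalan:2019}, and gives the exact worst-case factor
$\frac{\beta}{2+\beta}$.

\appendix

\section{Proof of tightness}
\label{Proofs}

\begin{proof}[Proof of Theorem~\ref{theorem:tight}]
Fix $L\ge2$. The stream consists of blocks $B_1,\ldots,B_K$ of $L$ points each,
so $n=KL$. Let $A_k=B_1\cup\cdots\cup B_k$. All pairs in $B_1$ have similarity
$1$. Given the similarities on $A_k$, put $y_k=\wbar(A_k)/\beta>0$ and define
those of $B_{k+1}$ as follows:
\begin{itemize}[itemsep=0pt,topsep=2pt]
  \item all pairs inside $B_{k+1}$ have similarity $2y_k$;
  \item the first point of $B_{k+1}$ has similarity $0$ to all of $A_k$;
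  \item every other $x\in B_{k+1}$ has similarity $kLy_k$ to the first point of
  $B_k$, and $0$ to the rest of $A_k$. Thus $\wbar(A_k,x)=y_k$.
\end{itemize}

\textbf{The run of OTD.}
We claim that Assumption~\ref{assumption:separated} holds throughout, and that
each $A_{k+1}$ becomes a subtree with children $A_k$ and $B_{k+1}$. If $x$ lies in
$B_1$ or is the first point of a block, then no non-leaf subtree $S$ has
$\wbar(S,x)>\wbar(S)$. The assumption is then vacuous, and $x$ is attached at the
root.

Now let $x$ be a later point of $B_{k+1}$. Inductively, the whole tree $S$ has
children $A_k$ and $B$, where $B$ is the part of $B_{k+1}$ seen so far. Let
$b=|B|$ and $s=|S|$. Both $\wbar(A_k)$ and $\wbar(A_k,B)$ are at most $y_k$, so
\[
  \wbar(S)\le y_k\Bigl(1+\frac{b(b-1)}{s(s-1)}\Bigr)
  <y_k\Bigl(1+\frac bs\Bigr)=\wbar(S,x).
\]
Since $\wbar(B,x)=2y_k>\wbar(A_k,x)$, the point enters $B$. At the root, the
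assumption holds because $\wbar(A_k)=\beta y_k$. At subtrees of $B$ it is
vacuous, because all similarities in $B\cup\{x\}$ are equal. At subtrees of
$A_k$, at most one child has positive similarity to $x$, so the required
inequality reads $\wbar(A)\ge0$. This proves the claim.

\textbf{Growth of the weights.}
Keep $L$ and $\beta$ fixed in the following estimates. Let
$W_k=w(A_k)=\beta y_k\binom{kL}{2}$. By construction,
$W_{k+1}-W_k=L(L-1)(k+1)y_k$, so
\[
  \frac{W_{k+1}}{W_k}=1+\frac{2(L-1)(k+1)}{\beta k(kL-1)}
  =1+\frac pk+O(k^{-2}),
  \qquad\text{where } p=\frac{2(L-1)}{\beta L}\ge1.
\]
Taking logarithms and summing gives $W_k\sim Ck^p$ for some $C>0$. It follows
that $W_{k+1}-W_k=O(k^{p-1})$ and $w(B_{k+1})=L(L-1)y_k=O(k^{p-2})$.

\textbf{Revenue of OTD.}
A pair joining $A_k$ to $B_{k+1}$ has coefficient $L(K-k-1)$ in the revenue, and
is counted in exactly $K-k-1$ of the sums $W_1,\ldots,W_{K-1}$. A pair inside a
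block has coefficient at most $n$. Hence, as $K\to\infty$,
\[
  \Rev(T_n)\le L\sum_{k=1}^{K-1}W_k+n\sum_{k=1}^{K}w(B_k)
  =\Bigl(\frac1{p+1}+o(1)\Bigr)\,nW_K.
\]

\textbf{Revenue of the optimum.}
Divide the blocks into consecutive groups of $\lceil\sqrt K\rceil$ blocks, the
last group possibly smaller, and take a hierarchy in which each group is a
subtree. There are at most $\sqrt K$ boundaries between groups, and the total
similarity across each is at most $\max_{k<K}(W_{k+1}-W_k)=O(K^{p-1})$. Pairs
inside groups therefore have total similarity $(1-o(1))W_K$. Each such pair has
coefficient at least $n-L\lceil\sqrt K\rceil$, so
$\OPT(X_n)\ge(1-o(1))\,nW_K$.

Thus $\Rev(T_n)/\OPT(X_n)\le\frac1{p+1}+o(1)$. As $L\to\infty$, we have
$\frac1{p+1}\to\frac{\beta}{2+\beta}$. Choosing first $L$ and then $K$ large
enough completes the proof.
\end{proof}

\end{document}
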